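\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE\bf Robust Stability of Linear Quantum Systems with a Lipschitz Perturbation of the Coupling Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a linear quantum system with one field channel, whose coupling operator is perturbed by an unknown sector bounded function of one linear combination $\zeta$ of the system variables. Suppose $\zeta$ is a quadrature. For switched analytic perturbations with a slope bound and a positive second derivative bound, robust mean square stability is shown to be equivalent to the stability of an explicit classical switched linear system. If $\zeta$ does not commute with the nominal coupling operator, the same condition is necessary and sufficient for perturbations which are only Lipschitz and switch with a dwell time. In particular, it is then sufficient for time-invariant Lipschitz perturbations. If $\zeta$ is not a quadrature, an exact condition is given for time-invariant analytic perturbations. Examples show that the known scaled bounded real condition is not sufficient as originally stated, and that its repaired form is strictly more conservative than the new conditions.
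\end{abstract}

\section{Introduction}
Absolute stability theory asks when a linear system remains stable under every feedback nonlinearity in a sector; e.g., see \cite{KHA}. In an open quantum system, the nonlinearity may enter the Hamiltonian or the coupling operator. Using the dissipation inequalities of \cite{JG}, Petersen, Ugrinovskii and James treated the first case in \cite{PUJH} and the second in \cite{PUJ}. The main result of \cite{PUJ}, its Theorem 2, concerns a coupling operator $L_1+f(\zeta)$, where $f$ is a sector bounded power series and both $f'(\zeta)$ and $f''(\zeta)$ are bounded. It asserts that a bounded real condition with three scalings implies robust mean square stability.

Later papers have considered Popov conditions \cite{JPU} and Weyl quantized perturbations \cite{SVP} for the Hamiltonian, $H^\infty$ control of linear systems with uncertain coupling \cite{XPD}, and infinitesimal nonlinear perturbations of the coupling \cite{VPJ}. The papers \cite{HRR,GZ} compare quantum and classical evolutions for nonlinear coupling operators, assuming bounded higher derivatives and nondegenerate diffusion. To our knowledge, none of this work removes the bound on $f''$ in \cite{PUJ} or gives a necessary condition for that problem.

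We keep the setting of \cite{PUJ}, with one channel and a scalar $\zeta$, and prove the following.
\begin{enumerate}
\item Let $\zeta$ be a quadrature. Stability of a classical switched linear system is necessary and sufficient for robust stability under switching in the class of \cite{PUJ}, when the bound on $f''$ is positive. If $[\zeta,L_1]\ne0$, then analyticity and the bound on $f''$ can both be removed, for time-invariant perturbations and for switching with a dwell time (Theorem \ref{main}).
\item For any quadrature $\zeta$, a bounded real condition with one scaling is sufficient for time-invariant Lipschitz perturbations (Corollary \ref{freq}).
\item For the time-invariant class of \cite{PUJ}, we give an exact condition when $\zeta$ is not a quadrature (Theorem \ref{affine}). We also find the exact stability margin for one mode, when the sector bound is no tighter than the slope bound and the bound on $f''$ is positive (Theorem \ref{one}).
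\item Theorem 2 of \cite{PUJ} is false as stated. Its proof assumes that a Riccati inequality has a structured solution. Once this is made a hypothesis the result is valid, and it is contained in ours.
\end{enumerate}

When $[\zeta,L_1]\neq0$, no quadratic Lyapunov operator satisfies a dissipation inequality uniformly over Lipschitz perturbations. We instead correct the system variables by a bounded function of $\zeta$, in the spirit of Zvonkin's transformation \cite{ZV}. The remaining oscillatory terms are controlled by entropy production, through an inequality of de Bruijn type; cf.\ \cite{KS}. We also use joint quadrature measurement \cite{AK}, converse Lyapunov norms \cite{MP}, moment estimates for conservativity \cite{CF} and the coherent state limit \cite{HE}. The versions needed are proved below.

Section \ref{sys} gives two general results on open quantum systems. Section \ref{pert} defines the perturbations and constructs the perturbed dynamics. Section \ref{lin} contains the stability conditions, Section \ref{ex} gives examples and Section \ref{con} concludes.

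\section{Quantum Systems}\label{sys}
Let $x$ be the vector of the $n$ position and $n$ momentum operators on $L^2(\mathbb R^n)$, so that $[x_j,x_l]=i\Omega_{jl}$ with $\Omega=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. Let $N=x^Tx\ge1$. This is the operator whose expectation is bounded in \cite{PUJ}. A system $(I,L,H)$ has the generator
\[
\G(X)=-i[X,H]+\tfrac12L^*[X,L]+\tfrac12[L^*,X]L,
\]
and its state obeys $\dot\rho=\G_*(\rho)=-i[H,\rho]+L\rho L^*-\frac12(L^*L\rho+\rho L^*L)$. We write $\av X=\tr\rho X$ and $\|X\|_\rho=\av{X^*X}^{1/2}$, and use the product rule
\begin{equation}\label{prod}
\G(X^*X)=\G(X)^*X+X^*\G(X)+[X,L]^*[X,L].
\end{equation}
Let $\mathcal D$ be the space of operators with Schwartz kernels. In this section, $H$, $L$ and $L^*$ act continuously on Schwartz space and may be piecewise constant in time.

For a state $\rho\in\mathcal D$ with eigenvalues $\lambda_j$, let $L_{jl}$ be the matrix of $L$ in an eigenbasis. Define the Fisher information
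\[
\I=\sum_{\lambda_j+\lambda_l>0}\frac{(\lambda_j-\lambda_l)^2}{\lambda_j+\lambda_l}|L_{jl}|^2 .
\]
Eigenvectors with $\lambda_j>0$ are Schwartz functions, so these entries are defined. Also $\sum(\lambda_j+\lambda_l)|L_{jl}|^2=\av{L^*L+LL^*}<\infty$, which justifies the rearrangements below.

\begin{lemma}\label{fisher}
If $B$ and $B^*$ preserve Schwartz space, then
\begin{equation}\label{CS}
|\av{[L,B]}|^2\le\I\,\av{B^*B+BB^*},
\end{equation}
and the same holds with $L^*$ in place of $L$. If $\|[L^*,L]\|\le C$, then along any solution consisting of states in $\mathcal D$,
\begin{equation}\label{ent}
\tfrac12\int_0^T\I\,dt\le2+n\log\av N_T+CT.
\end{equation}
\end{lemma}

\noindent{\em Proof:}
We have $\av{[L,B]}=\sum(\lambda_j-\lambda_l)L_{jl}B_{lj}$, so (\ref{CS}) follows from the Cauchy--Schwarz inequality.

For $\eta>0$, let $S_\eta(\lambda)=\int_0^\lambda\log\frac{1+\eta}{u+\eta}du$ and $T_\eta(\lambda)=\int_0^\lambda\frac u{u+\eta}du$. Approximating $S_\eta$ by polynomials in $C^1[0,1]$ gives $\frac d{dt}\tr S_\eta(\rho)=\tr S_\eta'(\rho)\dot\rho$. The Hamiltonian does not contribute, and so
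\[
\frac d{dt}\tr S_\eta(\rho)=\sum|L_{jl}|^2\lambda_l\log\frac{\lambda_l+\eta}{\lambda_j+\eta}
=\sum|L_{jl}|^2\int_{\lambda_j}^{\lambda_l}\frac{\lambda_l-u}{u+\eta}du+\tr T_\eta(\rho)[L^*,L].
\]
The integral is at least $(\lambda_j-\lambda_l)^2/(2(\lambda_j+\lambda_l+\eta))$. The last term is at least $-C$, since $0\le T_\eta(\lambda)\le\lambda$. Moreover, $0\le S_\eta(\lambda)\le\lambda-\lambda\log\lambda$ on $[0,1]$. The Gibbs inequality gives $-\tr\rho\log\rho\le\beta\av N+\log\tr e^{-\beta N}$, where $\tr e^{-\beta N}\le\beta^{-n}$. Taking $\beta=1/\av N$ yields $0\le\tr S_\eta(\rho)\le2+n\log\av N$. Now integrate in time and let $\eta\downarrow0$. \hfill$\Box$

The next result replaces the Lyapunov inequality by a tail estimate on states of bounded energy.

\begin{theorem}\label{tail}
Let $\mathcal E$ be a quantum channel. Suppose that, for every $R\ge1$ and every state $\rho$ supported in $\{N\le R^2\}$,
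\begin{equation}\label{tailc}
\tr\big(\mathcal E(\rho)N1_{N>R^2/16}\big)\le K_0R^{9/5}.
\end{equation}
Then $\tr\mathcal E(\rho)N\le\frac12\tr\rho N+K_1$ for all states, where $K_1$ depends only on $K_0$.
\end{theorem}

\noindent{\em Proof:}
Let $U$ be a Stinespring isometry for $\mathcal E$. Put $P_0=1_{N\le1}$ and $P_j=1_{4^{j-1}<N\le4^j}$ for $j\geq1$. For a vector $\psi$ with finitely many nonzero $P_j\psi$,
\[
N^{1/2}U\psi=\sum_lN^{1/2}P_lU\sum_{j\ge l+2}P_j\psi+\sum_jN^{1/2}1_{N>4^{j-2}}UP_j\psi .
\]
The first sum is orthogonal in $l$. Its squared norm is at most $\sum_l4^l\sum_{j\ge l+2}\|P_j\psi\|^2\le\frac13\|N^{1/2}\psi\|^2$. By (\ref{tailc}), the norm of the second sum is at most $K_0^{1/2}\sum_j2^{9j/10}\|P_j\psi\|$. Splitting this sum at a large index bounds it by $\frac1{10}\|N^{1/2}\psi\|+C\|\psi\|$, where $C$ depends only on $K_0$. Since $(3^{-1/2}+\frac1{10})^2<\frac12$, the claim holds for $\psi$. Truncation and lower semicontinuity extend it to all vectors, and it then holds for mixtures. \hfill$\Box$

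\section{Lipschitz Perturbation Coupling Operators}\label{pert}
From now on,
\[
H=\tfrac12x^TMx,\qquad L=L_1+f(\zeta),\qquad L_1=\ell^Tx,\qquad\zeta=e^Tx,
\]
where $M$ is real symmetric and $\ell,e\in\mathbb C^{2n}$ with $e\ne0$. Fix $\gamma>0$ and $\delta_1,\delta_2,\delta_3\ge0$. The set $\mathcal W_2$ of \cite{PUJ} consists of the power series $f$ such that
\begin{equation}\label{W2}
f(\zeta)^*f(\zeta)\le\gamma^{-2}\zeta^*\zeta+\delta_1,\qquad f'(\zeta)^*f'(\zeta)\le\delta_2,\qquad f''(\zeta)^*f''(\zeta)\le\delta_3 .
\end{equation}
We take $f$ to be entire. These operators are defined by functional calculus if $\zeta$ is normal, and otherwise by series assumed to converge on coherent vectors. Put $s=\sqrt{\delta_2}$, $k=\min(1/\gamma,s)$ and
\begin{equation}\label{A}
A(\alpha,\beta)=\Omega\Big(M+\im\big[\,\overline{(\ell+\beta e)}\,(\ell+\alpha e)^T\big]\Big),\qquad
\mathcal A=\{A(\alpha,\beta):\alpha,\beta\in\mathbb C,\ |\alpha|\le k,\ |\beta|\le s\}.
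\end{equation}
The nominal drift matrix is $A_0=A(0,0)$.

We call $\zeta$ a {\em quadrature} if $e$ is a complex multiple of a real vector. The phase can then be absorbed in $f$, and we take $e$ real. This is assumed for the rest of the section. The conditions (\ref{W2}) are now scalar inequalities on $\mathbb R$. Define
\[
\mathcal W_L=\{f:\mathbb R\to\mathbb C:\ |f(y)|^2\le\gamma^{-2}y^2+\delta_1,\ |f(y)-f(y')|\le s|y-y'|\}.
\]
This set contains $\mathcal W_2$ for every $\delta_3$. It also contains saturations and dead zones. A {\em switched} perturbation is piecewise constant in time, with finitely many switches in bounded intervals. It has {\em dwell time} $\tau$ if its switches are at least $\tau$ apart.

Call $f$ {\em regular} if it is smooth, its derivatives of every positive order are bounded, $|f'|\le s$, and $|f(y)|\le k|y|+\sqrt{\delta_1}+s$. Fix a smooth probability density on $[-1,1]$ with which to mollify. The mollification $f_j$ of $f\in\mathcal W_L$ at scale $1/j$ is regular, and $|f_j''|\le\sqrt{\delta_3}$ if $f\in\mathcal W_2$. Constants $C$ and $O(\cdot)$ depend only on $M,\ell,e,\gamma,\delta_1,\delta_2$, unless stated otherwise.

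\subsection{A Corrected Lyapunov Operator}
Let $\nu=\Omega e$, $\kappa=\ell^T\nu$, $\mu=\nu^TM\nu$ and $p_\nu=\nu^Tx$. Then
\[
[x,u(\zeta)]=i\nu u'(\zeta),\qquad[L,u(\zeta)]=i\kappa u'(\zeta),\qquad[L^*,u(\zeta)]=i\bar\kappa u'(\zeta).
\]
In particular, $\kappa\neq0$ means $[\zeta,L_1]\ne0$. The letter $Y$ will denote a fixed linear combination of the $x_j$, $L$ and $L^*$. Such operators satisfy $\|Y\psi\|\le C\|N^{1/2}\psi\|$, and their mutual commutators have norm at most $C$.

We split a regular $f$ as $g+h$ in one of two ways. The {\em trivial} splitting is $g=f$, $h=0$. If $\kappa\ne0$, the {\em $\epsilon$-splitting} takes $g$ to be the mollification of $f$ at scale $\epsilon\le1$. Then $|g'|\le s$, $|g''|\le C/\epsilon$, $|h|\le s\epsilon$ and $|h'|\le2s$. Omitting the argument $\zeta$, define
\[
\hat b=\Omega Mx+\tfrac i2\Omega\{(\ell+eg')L^*-(\bar\ell+e\bar g')L\},
\]
and define its classical counterpart
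\[
b(\xi)=\Omega M\xi+\Omega\im\big[(\bar\ell+e\bar g'(e^T\xi))(\ell^T\xi+f(e^T\xi))\big].
\]
We can write $f(y)=\alpha(y)y+O(1)$ with $|\alpha(y)|\le k$. Hence
\begin{equation}\label{bA}
\hat b=A(\alpha(\zeta),g'(\zeta))x+O(1),\qquad b(\xi)=A(\alpha(e^T\xi),g'(e^T\xi))\xi+O(1),
\end{equation}
where $O(1)$ for operators refers to the operator norm. Finally, put
\[
\tilde x=x+c_0\nu h(\zeta),\qquad c_0=\frac{\bar\kappa}{|\kappa|^2-i\mu},\qquad V=\sum_j\tilde x_j^*\tilde x_j,
\]
with $\tilde x=x$ for the trivial splitting.

\begin{lemma}\label{corr}
For regular $f$ and states in $\mathcal D$,
\begin{equation}\label{GV}
\av{\G(V)}=2\re\av{x^T\hat b+p_\nu Z}+O\big((1+|\kappa|\,\|g''\|_\infty)\av N^{1/2}\big),
\end{equation}
where $Z=h'Y_1+\bar h'Y_2$. Along any solution in $\mathcal D$ for a regular perturbation with $J$ switches in $[0,t]$,
\begin{equation}\label{apriori}
\av N_t\le Ce^{Ct}(\av N_0+J^2).
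\end{equation}
If $|f''|\le\sqrt{\delta_3}$, the term $J^2$ may be omitted, with $C$ depending also on $\delta_3$.
\end{lemma}

\noindent{\em Proof:}
Moving all functions of $\zeta$ to the left gives
\begin{align}
\G(x)&=\hat b+\tfrac i2\nu(h'L^*-\bar h'L)-\tfrac12\bar\kappa\nu f'',\label{Gx}\\
\G(u(\zeta))&=u'\G(\zeta)+\tfrac12(|\kappa|^2-i\mu)u'',\qquad\G(\zeta)=e^T\Omega Mx+\tfrac i2(\bar\kappa L-\kappa L^*).\label{Gu}
\end{align}
The choice of $c_0$ cancels $h''$. Thus $\G(\tilde x)=\hat b+\nu Z-\frac12\bar\kappa\nu g''$, with $Y_1=\frac i2L^*+c_0\G(\zeta)$ and $Y_2=-\frac i2L$. Since $\tilde x-x$ and $[\tilde x,L]$ are $O(1)$, (\ref{GV}) follows from (\ref{prod}).

For (\ref{apriori}), use $\epsilon=1$ if $\kappa\ne0$, and the trivial splitting otherwise. Between switches, $\frac d{dt}\av V\le C(1+\av V)$. Also $(1+\av V)^{1/2}$ differs from $\av N^{1/2}$ by $O(1)$, so it jumps by $O(1)$ at a switch. If $f''$ is bounded, use the trivial splitting, for which there are no jumps. \hfill$\Box$

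The correction is needed. Suppose $\kappa\ne0$, $k>0$ and $P>0$. Take $f(y)=k(e^{ijy}-1)/j$ and $\psi=\psi_0-\bar\kappa j^{-1}e^{ij\zeta}\psi_0$, where $\psi_0$ is the vacuum. As $j\to\infty$, $\av N$ stays bounded. However, the last term of (\ref{Gx}) gives $\av{\G(x^TPx)}=|\kappa|^2k(\nu^TP\nu)j+o(j)$. So the dissipation inequality of \cite{PUJ} cannot hold uniformly on $\mathcal W_L$.

\subsection{The Perturbed Dynamics}
\begin{lemma}\label{wp}
Let $f$ be regular or belong to $\mathcal W_L$. There is exactly one strongly continuous contraction semigroup on the trace class whose generator extends $\G_*|_{\mathcal D}$, and it consists of quantum channels. For regular $f$ it preserves $\mathcal D$. For $f\in\mathcal W_L$ it is the strong limit of the semigroups of the $f_j$.
\end{lemma}

\noindent{\em Proof:}
Let $f$ be regular. Then $f(y)=f(0)+ya(y)$, where $a$ and all its derivatives are bounded. So $\G(N^m)$ is a sum of products of such functions of $\zeta$ and at most $2m$ components of $x$. Hence $\G(N^m)\le C_mN^m$, with $C_m$ depending on $f$.

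Let $\Pi_r=1_{N\le r}$. The finite dimensional equation $\dot\rho=\Pi_r\G_*(\rho)\Pi_r$, for $\rho=\Pi_r\rho\Pi_r$, has a completely positive, trace nonincreasing flow. For $\rho\geq0$ it gives $\frac d{dt}\av{N^m}\le\av{\G(N^m)}$, since the only discarded term is $\tr N^m(1-\Pi_r)L\rho L^*\geq0$. Thus all moments are bounded uniformly in $r$ on bounded time intervals. By the Arzel\`a--Ascoli theorem, a subsequence converges in $\mathcal D$ to a solution of $\dot\rho=\G_*(\rho)$. This solution preserves the trace.

For any solution in $\mathcal D$, the operator $\Pi_r\rho_t\Pi_r$ solves the truncated equation with a residual tending to zero in trace norm. So the solution is unique and the whole sequence converges. Since $\mathcal D$ is dense and is spanned by its states, we obtain a semigroup of channels.

Now let $f\in\mathcal W_L$, and let $\rho^j_t$ be the solution for $f_j$ from a fixed state in $\mathcal D$. Let $\Delta=f-f_j$ or $\Delta=f_l-f_j$. Using $L^*\Delta=\Delta L^*+i\bar\kappa\Delta'$, we find that the difference of the two generators applied to $\rho_t^j$ has trace norm at most
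\begin{equation}\label{diff}
C\|\Delta\|_\infty\av N^{1/2}+|\kappa|\av{|\Delta'(\zeta)|^2}^{1/2}.
\end{equation}
By (\ref{apriori}) and (\ref{ent}), $\av N$ and $\int_0^T\I\,dt$ are bounded uniformly in $j$. If $\kappa\ne0$, then (\ref{CS}) gives $|\kappa|\,|\av{u'(\zeta)}|\le\sqrt{2\I}\|u\|_\infty$. So the law of $\zeta$ has a density bounded by $\sqrt{2\I}/|\kappa|$. For every $r>0$, this gives
\[
\av{|\Delta'|^2}\le Cr^{-2}\av N+C\I^{1/2}\int_{-r}^r|\Delta'|^2dy.
\]
Since $f_j'\to f'$ in $L^2_{\rm loc}$, the integral of (\ref{diff}) over $[0,T]$ tends to zero as $j,l\to\infty$.

By Duhamel's formula, the semigroups converge strongly and locally uniformly in time. The generators converge on $\mathcal D$, so the generator of the limit extends $\G_*|_{\mathcal D}$. Duhamel's formula with $\Delta=f-f_j$ shows that any contraction semigroup with this property equals the limit. For regular $f$, the same argument applies with $\Delta=0$. \hfill$\Box$

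The evolution for a switched perturbation is obtained by composition. Since $\av N$ is lower semicontinuous, it suffices to prove uniform upper bounds for regular perturbations and states in $\mathcal D$.

\section{The Case of a Linear Nominal System}\label{lin}
\begin{definition}
The system is {\em robustly mean square stable} for a family of perturbations if there are $c_1,c_2>0$ and $c_3\ge0$ such that, for all perturbations in the family and all initial states,
\begin{equation}\label{ms}
\av N_t\le c_1e^{-c_2t}\av N_0+c_3\qquad\forall t\ge0.
\end{equation}
\end{definition}

\subsection{The Main Result}
\begin{theorem}\label{main}
Let $\zeta$ be a quadrature and let $\delta_3>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are $C,c>0$ such that $|\xi(t)|\le Ce^{-2ct}|\xi(0)|$ for all solutions of $\dot\xi=A(t)\xi$, with $A(\cdot)$ piecewise constant in $\mathcal A$.
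\item[(ii)] The system is robustly mean square stable for all switched perturbations in $\mathcal W_2$.
\end{enumerate}
If $[\zeta,L_1]\ne0$, they are also equivalent to the following.
\begin{enumerate}
\item[(iii)] There are $c_1,c_2>0$ and, for each $\tau>0$, a constant $c_3$, such that (\ref{ms}) holds for all switched perturbations in $\mathcal W_L$ with dwell time $\tau$.
\end{enumerate}
In particular, if $[\zeta,L_1]\ne0$, then (i) implies robust mean square stability for time-invariant perturbations in $\mathcal W_L$.
\end{theorem}

The proof rests on two further lemmas. The first is classical.

\begin{lemma}\label{barrier}
If (i) holds, there are $K\ge2$ and a smooth $\Phi\ge0$ on $\mathbb R^{2n}$ such that $\Phi(w)=0$ for $|w|^2\le2$, $\Phi(w)=|w|^2$ for $|w|^2\ge K$, and
\[
\nabla\Phi(w)^T(A+cI)w\le C\Phi(w)\qquad\forall A\in\mathcal A,\ w\in\mathbb R^{2n}.
\]
\end{lemma}

\noindent{\em Proof:}
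Let $\|w\|_*$ be the supremum of $e^{2ct}|\xi(t)|$ over $t\geq0$ and all solutions starting at $w$. This is a norm, and $\|e^{tA}w\|_*\le e^{-2ct}\|w\|_*$ for $A\in\mathcal A$. Hence its mollification $v$ satisfies $\nabla v^T(A+cI)w\le-cv+C$. Choose $v_0\ge C/c$ such that $v\le v_0$ on $\{|w|^2\le2\}$.

Let $\sigma$ be smooth and nondecreasing, and zero exactly on $(-\infty,v_0]$. Let $0\le\vartheta\le1$ be smooth, zero on $\{v\le v_0+1\}$, and equal to one outside a compact set. Put $\Phi=(1-\vartheta)\sigma(v)+\vartheta|w|^2$. Where $v<v_0+1$, the left side of the required inequality is nonpositive. Elsewhere it is $O(1+|w|^2)$, and $\Phi$ is bounded below by a positive multiple of $1+|w|^2$. \hfill$\Box$

To use $\Phi$ on the quantum system, fix $R\ge1$ and introduce auxiliary variables $x'$ with $[x'_j,x'_l]=-i\Omega_{jl}$. The components of $z=x+x'$ commute. We keep the auxiliary system in a centered Gaussian state squeezed along $e$, so that
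\begin{equation}\label{anc}
\|e^Tx'\|_\rho\le CR^{-3/4},\qquad\|x_j'\|_\rho\le CR^{3/4},\qquad\|x'^Tx'\|_\rho\le CR^{3/2}.
\end{equation}
Expectations now refer to the product state, and $\G$ acts on the first factor. Fix a smooth $F$ on $[0,\infty)$ with $0\le F(u)\le u$, $F(u)=0$ for $u\le1$, and $F(u)=u$ for $u\ge2$. Put $F_a(u)=aF(u/a)$.

\begin{lemma}\label{semi}
Let $f$ be regular, and let $\rho\in\mathcal D$ be a state with $\av N\le C_1R^2$. Use either the $\epsilon$-splitting with $\epsilon=R^{-1/2}$, or the trivial splitting with $|f''|\le\sqrt{\delta_3}$. Put $\Theta=R^{-1/4}(1+\I^{1/2})$. For $a>0$ and $\phi\in C_c^\infty(\mathbb R^{2n})$,
\begin{align}
\av{F_a(|z|^2/R^2)}&=\av{F_a(N/R^2)}+O(R^{-1/4}),\label{s1}\\
\av{\G(\phi(z/R))}&=R^{-1}\av{\nabla\phi(z/R)^Tb(z)}+O(\Theta),\label{s2}\\
R^{-2}\av{\G(V)}&\le2R^{-2}\av{z^Tb(z)}+C\av{F_a(N/R^2)}+C\Theta.\label{s3}
\end{align}
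The constants may depend on $C_1$, $a$, finitely many Schwartz seminorms of $\phi$, and, for the trivial splitting, $\delta_3$.
\end{lemma}

\noindent{\em Proof:}
Throughout, $\epsilon=R^{-1/2}$, so $|g''|\le C/\epsilon$ for both splittings.

{\em Proof of (\ref{s1}).}
We have $|z|^2-N=2x^Tx'+x'^Tx'$ and $\av{|z|^2}=\av N+O(R^{3/2})$. Duhamel's formula and (\ref{anc}) give
\[
\|e^{it|z|^2/R^2}-e^{itN/R^2}\|_\rho\le C|t|R^{-1/4}.
\]
The function $F_a(u)-u$ extends to an element of $C_c^\infty(\mathbb R)$. So (\ref{s1}) follows by Fourier inversion.

{\em Replacement of $\hat b$ by $b(z)$.}
Let $L(z)=\ell^Tz+f(e^Tz)$. Since $\zeta$ and $e^Tz$ commute, $L(z)-L$ and its adjoint have $\|\cdot\|_\rho$ norm $O(R^{3/4})$. For the same reason, and because the state is a product,
\[
\|(g'(e^Tz)-g'(\zeta))Y\|_\rho\le C\epsilon^{-1}\|e^Tx'\|_\rho\|Y\|_\rho\le CR^{3/4}.
\]
Hence, componentwise,
\begin{equation}\label{bb}
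\|\hat b-b(z)\|_\rho\le CR^{3/4}.
\end{equation}

{\em Proof of (\ref{s2}).}
Let $W=e^{i\theta^Tx/R}$ and $d=\Omega\theta/R$, so that $W^*xW=x-d$. Put $D=\ell^Td+f(\zeta)-f(\zeta-e^Td)$. Then $\|D\|\le C|d|$, $[W,L]=WD$ and $[L^*,W]=-WD^*$. Therefore
\[
\G(W)=W\big\{-id^TMx+\tfrac12(DL^*-D^*L)+\tfrac12[L^*,D]+\tfrac i2d^TMd-\tfrac12D^*D\big\}.
\]
The last two terms are $O(|d|^2)$. Since $W[L^*,D]=[L^*,WD]+WD^*D$, (\ref{CS}) bounds the expectation of the third term by $C|d|\I^{1/2}+C|d|^2$. Next, write
\[
D=d^T(\ell+eg'(\zeta))+O(|d|^2/\epsilon)+u'(\zeta),\qquad u(y)=\int_{y-e^Td}^yh(y')dy'.
\]
The first part of $D$, together with $-id^TMx$, contributes $iR^{-1}W\theta^T\hat b$. The second part contributes $O(|\theta|^2R^{-1/2})$ to the expectation.

The third part occurs only for the $\epsilon$-splitting, so $\kappa\ne0$. Here $|u|\le C\epsilon|d|$ and $|u'|\le C|d|$, and
\[
i\kappa Wu'Y=[L,WuY]+WDuY-Wu[L,Y].
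\]
For $B=WuY$ we have $B^*=\bar uY^*W^*+[Y^*,\bar u]W^*$. Hence
\[
\|B\|_\rho+\|B^*\|_\rho\le C\epsilon|d|(R+|d|)+C|d|.
\]
Apply (\ref{CS}) to the commutator and bound the other two terms directly. The same argument applies to $\bar u$. Collecting terms gives
\[
|\av{\G(W)}-iR^{-1}\av{W\theta^T\hat b}|\le C(1+|\theta|)^2R^{-1/2}(1+\I^{1/2}).
\]
Multiply by $\av{e^{i\theta^Tx'/R}}$, which has modulus at most one, and integrate against the Fourier transform of $\phi$. Then (\ref{bb}) gives (\ref{s2}).

{\em Proof of (\ref{s3}).}
By (\ref{anc}) and (\ref{bb}), $\av{x^T\hat b}=\av{z^Tb(z)}+O(R^{7/4})$. The error term in (\ref{GV}) is $O(R^{3/2})$. It remains to bound $\av X$ for the $\epsilon$-splitting, where $X=p_\nu u'Y$ and now $u=h$ or $u=\bar h$.

Let $\Lambda=R^{9/8}$, $\chi=(1+N/\Lambda^2)^{-1}$ and $Q=1-\chi$. Then $\|N^{1/2}\chi\|\le\Lambda$ and $\|N\chi\|\le\Lambda^2$. Also
\[
[L,\chi]=\Lambda^{-2}\sum_j\chi\big(x_j[x_j,L]+[x_j,L]x_j\big)\chi ,
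\]
so $N^{1/2}[L,\chi]$ and $[L,\chi]N^{1/2}$ are $O(1)$. Put $B=p_\nu uY$. We have
\[
B=uYp_\nu+u[p_\nu,Y]+[p_\nu,u]Y,\qquad B^*=\bar uY^*p_\nu+[Y^*,\bar u]p_\nu .
\]
Hence $\|B\chi\|+\|\chi B\|\le C(\epsilon\Lambda^2+\Lambda)\le CR^{7/4}$. Now use the identities
\begin{align*}
i\kappa X&=[L,B]-[L,p_\nu]uY-p_\nu u[L,Y],\\
[L,B]-Q[L,B]Q&=[L,\chi B+QB\chi]-[L,\chi]BQ-QB[L,\chi].
\end{align*}
The last two terms in each line have expectation $O(\epsilon R)$. In the first line, this remains true when they are placed between two factors $Q$. Applying (\ref{CS}) to $\chi B+QB\chi$ therefore gives $|\av{X-QXQ}|\le CR^2\Theta$.

Finally, $|\av{QXQ}|\le C\av{NQ^2}$. Considering $N\ge2aR^2$ and $N<2aR^2$ separately shows that $NQ^2\le R^2F_a(N/R^2)+4a^2R^{7/4}$. This proves (\ref{s3}). \hfill$\Box$

\medskip\noindent{\em Proof of Theorem \ref{main}.}
{\em Sufficiency of (i).}
For (ii), use the trivial splitting and let constants depend on $\delta_3$. For (iii), use the $\epsilon$-splitting with $\epsilon=R^{-1/2}$ and let constants depend on $\tau$. Take $\Phi$ and $K$ from Lemma \ref{barrier}, and define $T$ by $Ke^{-2cT}=1/32$. For $0\le t\le T$, put $\Phi_t(w)=e^{-2ct}\Phi(e^{ct}w)$. The functions $\phi_t=\Phi_t-|w|^2$ form a bounded family in $C_c^\infty$, and
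\begin{equation}\label{sup}
\partial_t\Phi_t+\nabla\Phi_t^TAw\le C\Phi_t\quad(A\in\mathcal A),\qquad
\Phi_t\ge F_a(|w|^2)\quad(a\ge Ke^{-2ct}),\qquad\Phi_0\le CF(|w|^2).
\end{equation}
Let the initial state be supported in $\{N\le R^2\}$. By (\ref{apriori}) and (\ref{ent}), $\av N_t\le CR^2$ on $[0,T]$, and
\[
\int_0^T\Theta\,dt\le CR^{-1/4}(1+\log R)^{1/2}\le CR^{-1/5}.
\]
Define
\[
m(t)=R^{-2}\av V_t+\av{\phi_t(z/R)}_t=\av{\Phi_t(z/R)}_t+O(R^{-1/2}).
\]
By (\ref{sup}) and (\ref{s1}), $m(0)\le CR^{-1/4}$. Between switches, (\ref{s2}) and (\ref{s3}) with $a=K$ give
\[
\dot m\le\av{\partial_t\Phi_t(z/R)+R^{-1}\nabla\Phi_t(z/R)^Tb(z)}+C\av{F_K(N/R^2)}+C\Theta\le Cm+C\Theta .
\]
The last step uses (\ref{bA}), (\ref{sup}) and (\ref{s1}). In case (ii), $m$ is continuous. In case (iii), it has at most $1+T/\tau$ jumps, each $O(R^{-3/2})$. Gronwall's inequality gives $m(T)\le CR^{-1/5}$.

By (\ref{sup}) and (\ref{s1}) with $a=1/32$, the channel over $[0,T]$ satisfies (\ref{tailc}). The same holds on every interval of length $T$. Theorem \ref{tail} now gives $\av N_{jT}\le2^{-j}\av N_0+2K_1$. Applying (\ref{apriori}) between the times $jT$ yields (\ref{ms}) with $c_2=(\log2)/T$. Neither $T$ nor the constant in (\ref{apriori}) depends on $\tau$, so only $c_3$ does.

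{\em Necessity of (i).}
Assume (ii) or (iii). Call $g$ {\em admissible} if it is entire and regular, and $|g(y)|\le k|y|$ on $\mathbb R$. Let $b_g$ denote the vector field $b$ with $f=g$.

{\em Step 1.} Consider a finite switching schedule of admissible functions and a solution of $\dot\xi=b_g(\xi)$. For large $R$, the functions $f_R(y)=Rg(y/R)$ belong to $\mathcal W_2$. Start the quantum system in the coherent state with mean $R\xi(0)$, and let $X=x-R\xi(t)$. In this step, constants may depend on the schedule and on $\xi$, but not on $R$. We have $|f_R''|\le C/R$, while the classical value of $L$ is $O(R)$. So (\ref{Gx}) gives
\[
\|\G(x_j)-R\dot\xi_j\|_\rho\le C(1+\av{X^TX}^{1/2}).
\]
By (\ref{prod}) and Gronwall's inequality, $\av{X^TX}$ is bounded independently of $R$ on bounded time intervals. Dividing (\ref{ms}) by $R^2$ and letting $R\to\infty$ yields
\begin{equation}\label{cl}
|\xi(t)|^2\le c_1e^{-c_2t}|\xi(0)|^2 .
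\end{equation}
If $s=0$, this already proves (i). So let $s>0$.

{\em Step 2.} If $|\alpha|<k$ and $|\beta|\le s$, there is an admissible $g$ with $g(1)=\alpha$ and $g'(1)=\beta$. Indeed, let $u(y)=\int_0^ye^{-(w-1)^2/\eta^2}dw$. Then $0\le u'\le1=u'(1)$ and $0\le u(y)/y\le C\eta$. Put
\[
g(y)=\alpha_\eta y+(\beta-\alpha_\eta)u(y),\qquad\alpha_\eta=\frac{\alpha-\beta u(1)}{1-u(1)}.
\]
The derivative $g'$ is a convex combination of $\alpha_\eta$ and $\beta$, and $g$ is admissible for small $\eta$. For $y_0\ne0$, the function $y_0g(y/y_0)$ is also admissible. Its vector field equals $A(\alpha,\beta)\xi$ on $\{e^T\xi=y_0\}$.

{\em Step 3.} By continuity, it suffices to prove (\ref{cl}) for $\dot\xi=A(t)\xi$ with $|\alpha(t)|<k$, and for almost every initial condition. We may therefore assume that $e^T\xi$ has only simple zeros on each closed interval where $A(t)$ equals a constant $A$. To see this, note that if $e^T$ and $e^TA$ are independent, the exceptional initial conditions lie in a one-parameter family of subspaces of codimension two. Otherwise they lie in a hyperplane.

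We build an approximating schedule on a fine time mesh. At each mesh point, let $y_0$ be the current value of $e^T\xi$ on the approximating trajectory. Until the next mesh point, use $y_0g(y/y_0)$ if $|y_0|\ge r$, and use $\alpha y$ otherwise. The resulting trajectories satisfy (\ref{cl}) and are uniformly Lipschitz.

Let the mesh size and then $r$ tend to zero. Any limit satisfies $\dot\xi=A\xi$ wherever $e^T\xi\ne0$. It also satisfies $e^T\dot\xi=e^TA\xi$ everywhere, because $e^T\Omega e=0$ makes $e^Tb_g$ independent of $g'$. Suppose the limit agrees with the given solution up to time $t_*$. At $t_*$, either $e^T\xi\ne0$ or $e^T\dot\xi\ne0$. So $e^T\xi\ne0$ just after $t_*$, and the agreement continues. Hence the given solution satisfies (\ref{cl}). \hfill$\Box$

Condition (i) is robust to small changes in $\mathcal A$, and $A(\alpha,\beta)$ is real affine in each argument. The two discs in (\ref{A}) can therefore be replaced by sufficiently close circumscribed polygons. For the resulting finite family, stability is equivalent to the existence of a sum of squares Lyapunov certificate \cite[Theorem 3.7]{AP}.

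\subsection{A Frequency Domain Condition}
Let $B_0=\Omega[-\im\ell,\ \re\ell]$ and $C_0=[\re\ell,\ \im\ell]^T$.

\begin{corollary}\label{freq}
Let $\zeta$ be a quadrature and let $A_0$ be Hurwitz. Suppose that, for some $\sigma>0$,
\begin{equation}\label{hinf}
\left\|\begin{bmatrix}ke^T\\\sigma sC_0\end{bmatrix}(\lambda I-A_0)^{-1}\begin{bmatrix}B_0&\nu/\sigma\end{bmatrix}+\begin{bmatrix}0&0\\\sigma sI_2&0\end{bmatrix}\right\|_\infty<1 .
\end{equation}
Then (i) holds, and the system is robustly mean square stable for time-invariant perturbations in $\mathcal W_L$. This includes the case $[\zeta,L_1]=0$.
\end{corollary}

\noindent{\em Proof:}
By the strict bounded real lemma \cite{ZDG}, the hypothesis is equivalent to the existence of a real $P>0$ for which
\begin{equation}\label{lmi}
2\xi^TP(A_0\xi+B_0u+\nu w)+m_1\big(k^2(e^T\xi)^2-|u|^2\big)+m_2\big(s^2|C_0\xi+u|^2-w^2\big)
\end{equation}
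is negative definite in $(\xi,u,w)$, with $m_1=1$ and $m_2=\sigma^2$. Identify $\mathbb C$ with $\mathbb R^2$, and take $u=\alpha e^T\xi$ and $w=\im[\bar\beta(\ell^T\xi+u)]$. Then $A(\alpha,\beta)\xi=A_0\xi+B_0u+\nu w$, and the last two terms of (\ref{lmi}) are nonnegative. So $PA+A^TP\le-\eta I$ on $\mathcal A$ for some $\eta>0$, which proves (i).

If $\kappa\ne0$, apply Theorem \ref{main}. If $\kappa=0$, the term $f''$ in (\ref{Gx}) vanishes. Then (\ref{prod}) and (\ref{bA}), with the trivial splitting, give $\av{\G(x^TPx)}\le-\eta\av N+C\av N^{1/2}$ uniformly over regular $f$. This implies (\ref{ms}). \hfill$\Box$

We now compare with \cite{PUJ}. Put $G_{uv}(\lambda)=iu^T(\lambda I-A_0)^{-1}\Omega\bar v$ and $\theta=(\tau_1^{-2}+\tau_4^{-2})^{-1}$. In our coordinates, the hypothesis of \cite[Theorem 2]{PUJ} is that $A_0$ is Hurwitz and, for some $\tau_1,\tau_3,\tau_4>0$,
\begin{equation}\label{old}
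\left\|\begin{bmatrix}\gamma^{-1}\sqrt{\tau_3^2+\tau_4^2}&0\\0&\tau_1\end{bmatrix}
\begin{bmatrix}G_{ee}&G_{e\ell}\\G_{\ell e}&G_{\ell\ell}\end{bmatrix}
\begin{bmatrix}s/\sqrt\theta&0\\0&1/\tau_3\end{bmatrix}\right\|_\infty<1 .
\end{equation}
This gives a complex Hermitian solution of a Riccati inequality. The proof in \cite{PUJ} needs a solution with doubled-up structure, that is, a {\em real} $P>0$. What it uses is that, for real $\xi\ne0$,
\begin{equation}\label{rep}
2\xi^TPA_0\xi+\frac{2s^2}\theta|e^T\Omega P\xi|^2+\frac2{\tau_3^2}|\ell^T\Omega P\xi|^2+\frac{\tau_3^2+\tau_4^2}{2\gamma^2}|e^T\xi|^2+\frac{\tau_1^2}2|\ell^T\xi|^2<0 .
\end{equation}
We call (\ref{rep}) the {\em repaired} condition. For a quadrature and $s>0$, it implies (\ref{hinf}). Indeed, use
\begin{gather*}
2\xi^TPB_0u\le\frac2{\tau_3^2}|\ell^T\Omega P\xi|^2+\frac{\tau_3^2}2|u|^2,\qquad
2\xi^TP\nu w\le\frac{2s^2}\theta|e^T\Omega P\xi|^2+\frac\theta{2s^2}w^2,\\
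\theta|C_0\xi+u|^2\le\tau_1^2|\ell^T\xi|^2+\tau_4^2|u|^2 .
\end{gather*}
With $m_1=(\tau_3^2+\tau_4^2)/2$ and $m_2=\theta/(2s^2)$, these bound (\ref{lmi}) by the left side of (\ref{rep}). Increasing $m_1$ slightly, and $m_2$ by a much smaller amount, makes (\ref{lmi}) negative definite. Then divide by $m_1$. If $s=0$, both conditions reduce to $A_0$ being Hurwitz or imply it, and (\ref{hinf}) is trivial.

\subsection{Time-Invariant Perturbations}
\begin{theorem}\label{affine}
Suppose $\zeta$ is not a quadrature. The system is robustly mean square stable for time-invariant perturbations in $\mathcal W_2$ if and only if $A(\alpha,\alpha)$ is Hurwitz for all $|\alpha|\le k$.
\end{theorem}

\noindent{\em Proof:}
The vectors $\re e$ and $\im e$ are independent. If $[\zeta,\zeta^*]=0$, then $\zeta$ is normal with spectrum $\mathbb C$. Otherwise $\zeta$ is a multiple of an annihilation or a creation operator, and for each $w\in\mathbb C$ there is a coherent state with $\av{\zeta^j}=w^j$ for all $j$. In both cases, (\ref{W2}) gives $|f'(w)|\le s$ and $|f(w)|^2\le\gamma^{-2}|w|^2+C$ on $\mathbb C$. By Liouville's theorem, $f(w)=f(0)+\alpha w$ with $|f(0)|\le C$ and $|\alpha|\le k$. Conversely, $\alpha w$ belongs to $\mathcal W_2$ whenever $|\alpha|\le k$.

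The perturbed system is therefore linear, with $\G(x)=A(\alpha,\alpha)x+O(1)$. If these matrices are Hurwitz, the solutions $P_\alpha$ of their Lyapunov equations are continuous on the disc. The operators $x^TP_\alpha x$ then give (\ref{ms}) with uniform constants. For the converse, apply (\ref{ms}) to coherent states of large amplitude, whose means evolve by $e^{tA(\alpha,\alpha)}$. \hfill$\Box$

For a quadrature, time-invariant perturbations can have a larger stability margin than switched ones. For one mode, this margin is explicit.

\begin{theorem}\label{one}
Let $n=1$, let $\zeta$ be a quadrature, and let $0<\delta_2\le\gamma^{-2}$ and $\delta_3>0$. If every matrix in $\mathcal A$ is Hurwitz, the system is robustly mean square stable for time-invariant perturbations in $\mathcal W_2$. Conversely, this stability implies that $A(\alpha,\beta)$ is Hurwitz whenever $|\alpha|<s$ and $|\beta|\le s$.
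\end{theorem}

\noindent{\em Proof:}
Here $k=s$. From (\ref{A}),
\[
e^TA(\alpha,\beta)=e^TA_0-\im(\bar\kappa\alpha)e^T,\qquad e^TA(\alpha,\beta)\nu=-\mu,\qquad\tr A(\alpha,\beta)=\tr A_0-\im\bar\kappa(\alpha+\beta).
\]
Suppose every matrix in $\mathcal A$ is Hurwitz. If $\mu=0$, then $\nu$ is a common eigenvector. The matrices are simultaneously triangular with uniformly negative diagonals, so (i) holds and Theorem \ref{main} applies.

Let $\mu\neq0$, and let $f$ be regular with $|f''|\le\sqrt{\delta_3}$. Put $v=\G(\zeta)=e^TA_0x-\im(\bar\kappa f(\zeta))$. Since $e^T$ and $e^TA_0$ are independent, $1+\av{\zeta^2+v^2}$ is comparable to $\av N$. Take $\alpha(y)=(f(y)-f(0))/y$, and define
\[
a(y)=-\tr A(f'(y),f'(y)),\qquad U(y)=\int_0^yw\det A(\alpha(w),f'(w))dw .
\]
Both $a(y)$ and $U'(y)/y$ lie between positive constants, and $|U''(y)|\le C(1+|y|)$. Equations (\ref{Gx}) and (\ref{Gu}), with the Cayley--Hamilton theorem, give
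\[
\G(v)=-a(\zeta)v-U'(\zeta)+O(1),\qquad\G(U(\zeta))=U'(\zeta)v+\tfrac12(|\kappa|^2-i\mu)U''(\zeta).
\]
Hence the Li\'enard type operator $V_1=v^2+2U(\zeta)+\eta(\zeta v+v\zeta)$ satisfies
\[
\av{\G(V_1)}=-2\av{vav}+2\eta\re\av{v^2-\zeta av-\zeta U'}+O(\av N^{1/2}).
\]
For small $\eta>0$, $1+\av{V_1}$ is comparable to $\av N$, and $\av{\G(V_1)}\le-c\av{V_1}+C$ for some $c>0$. This proves (\ref{ms}).

For the converse, Step 1 above gives (\ref{cl}) for each fixed admissible $g$. Taking $g(y)=\beta y$ shows that $A(\beta,\beta)$ is Hurwitz for $|\beta|\le s$. So all traces in $\mathcal A$ are negative. If a determinant with $|\alpha|<s$ were nonpositive, continuity would give $A(\alpha,\beta)\xi=0$ for some $|\alpha|<s$, $|\beta|\le s$ and $\xi\ne0$. If $e^T\xi=0$, then $A(\beta,\beta)\xi=0$, which is impossible. Otherwise, normalize so that $e^T\xi=1$. The function of Step 2 then has $\xi$ as an equilibrium, contradicting (\ref{cl}). \hfill$\Box$

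\section{Illustrative Examples}\label{ex}
{\em Example 1: condition (\ref{old}) is not sufficient.}
Let $n=2$, $\gamma=\delta_2=1$ and
\[
H=\tfrac12(p_1q_2-q_1p_2),\qquad L_1=q_1+ip_1,\qquad\zeta=\tfrac12q_1-\tfrac{2i}5p_2 .
\]
The matrix $A_0$ consists of two copies of $\left[\begin{smallmatrix}-1&1/2\\-1/2&0\end{smallmatrix}\right]$ and is Hurwitz. Also
\[
\begin{bmatrix}G_{ee}&G_{e\ell}\\G_{\ell e}&G_{\ell\ell}\end{bmatrix}=\frac1{(\lambda+1/2)^2}\begin{bmatrix}0&\lambda/2+1/5\\\lambda/2-1/5&2\lambda\end{bmatrix}.
\]
Thus $\|G_{e\ell}\|_\infty=\|G_{\ell e}\|_\infty=4/5$ and $\|G_{\ell\ell}\|_\infty=2$. With $\tau_1=1/10$, $\tau_3=10$ and $\tau_4=1$, the norm in (\ref{old}) is at most $0.8\sqrt{1.01}+0.02<1$. However, $f(\zeta)=\zeta$ belongs to $\mathcal W_2$ and gives
\[
\G(q_1)=-\tfrac32q_1+\tfrac12q_2,\qquad\G(q_2)=\tfrac1{10}q_1 .
\]
This drift matrix has determinant $-1/20$, so the mean values can grow exponentially.

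The other two examples have $n=1$, $L_1=q+ip$ and $\zeta=q$. Here $\kappa\neq0$, $B_0=-I$ and $C_0=I$.

{\em Example 2: condition (i) is strictly weaker than (\ref{hinf}) and (\ref{rep}).}
Let $H=\omega N/2$, $\gamma=100$ and $s=3/2$, so that $A_0=-I+\omega\Omega$. In polar coordinates $(r,\varphi)$, the classical switched system satisfies
\[
\dot\varphi=-\omega+O(1),\qquad\frac d{dt}\log r\le-1+k+s(1+k)|\sin\varphi|.
\]
The angular mean of the last expression is $-0.99+3.03/\pi<0$. So (i) holds for large $\omega$, and Theorem \ref{main} gives stability for Lipschitz perturbations. On the other hand, $s\|G_{\ell e}\|_\infty=3/2$ and $s\|(\lambda I-A_0)^{-1}\nu\|_\infty\ge3/(2\sqrt2)>1$. Hence (\ref{old}), (\ref{hinf}) and (\ref{rep}) fail for every choice of scalings.

{\em Example 3: an unbounded improvement for time-invariant perturbations.}
Let $H=2q^2+\omega^2p^2/8$ with $\omega>0$, and let $\gamma^{-2}=\delta_2$ and $\delta_3>0$. Then
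\[
A(\alpha,\beta)=\begin{bmatrix}-1-\re\alpha&\omega^2/4\\-4-\im[(1+\alpha)(1+\bar\beta)]&-1-\re\beta\end{bmatrix}.
\]
This is Hurwitz for $|\alpha|,|\beta|<1$, while $A(-1,-1)$ has zero trace. By Theorem \ref{one} and Step 1, robust stability for time-invariant perturbations in $\mathcal W_2$ holds exactly when $\delta_2<1$, for every $\omega$. In contrast, $|G_{e\ell}(i\omega)|$ and $|e^T(i\omega I-A_0)^{-1}B_0|$ are asymptotic to $\omega/8$. So both (\ref{old}) and (\ref{rep}) require $\delta_2=O(\omega^{-2})$.

\section{Conclusions}\label{con}
For a quadrature $\zeta$ and $\delta_3>0$, robust mean square stability under switched analytic coupling perturbations has been reduced exactly to the stability of a classical switched linear system. When $[\zeta,L_1]\ne0$, the same condition covers Lipschitz perturbations with a dwell time, with no bound on the second derivative.

Three questions are not settled here. The first is whether the dwell time can be removed from (iii). The second is whether (i) suffices for Lipschitz perturbations when $[\zeta,L_1]=0$, where we have proved sufficiency of (\ref{hinf}) only. The third is the exact margin for time-invariant perturbations of a quadrature outside the setting of Theorem \ref{one}, where our conditions are only shown to be sufficient.

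\end{document}
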